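# Stopping Points of a Neural Network Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning Vector Quantization (LVQ) is usually trained by drawing repeatedly from a fixed set of labeled observations. The classical convergence theorem for this procedure takes as given a stable equilibrium of an ordinary differential equation built from the observations.

In this paper, we ask whether that equilibrium exists, and we answer the question for one Voronoi vector per pattern. If the two patterns have equally many observations, it exists almost surely. Suppose instead that the patterns are spherical Gaussians in $\mathbb R^d$ with unequal priors, and that the sample size exceeds a constant multiple of $d$. Then, except with probability exponentially small in $d$, no equilibrium improves on the constant classifier by a fixed amount. We show that the algorithm converges nevertheless. At its limit, a number of observations proportional to $d$ lie exactly on the decision boundary. These observations slow the algorithm down: its distance from the limit is infinitely often at least of the order of the fourth root of the gain, in place of the usual square root.

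## 1 Introduction

A learning rule with a small gain is commonly studied through the ordinary differential equation (ODE) which describes its average step. There are two ways to average. If every step uses a fresh observation, the average is over the pattern densities and the ODE is smooth. If the steps reuse $N$ stored observations, the average is over the sample. For a rule which adjusts only the nearest template, this second ODE is discontinuous.

Both equations were written down for Kohonen's LVQ in (Baras & LaVigna [1990]). Theorem 4 of that paper asserts convergence to a stable equilibrium of the sample ODE, provided the iterates return infinitely often to a compact part of its domain of attraction. The authors also observe that the sample vector field tends to the smooth one as $N\to\infty$. However, a discontinuous field can be uniformly close to a field with a stable zero and have no zero of its own.

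As far as we know, the existence of sample equilibria has not been examined. The ODE method was extended to Bregman costs in (Mavridis & Baras [2020]). Generalization bounds were given in (Crammer et al. [2002]), and the displacement of the LVQ boundary from the Bayes boundary was noted in (Verleysen, Legat & Thissen [1993]). The closest work is (Biehl, Ghosh & Hammer [2007]), which analyzes the model used below in high dimension, but with a fresh observation at every step. In unsupervised quantization existence is automatic, since a minimizer of the distortion is an equilibrium (Graf & Luschgy [2000]). There the difficulty in high dimension is an excess of equilibria (Lederman et al. [2026]).

We find that LVQ behaves in the opposite way. For two Voronoi vectors we obtain the following results.

- A balanced sample from any pair of densities almost surely has a stable equilibrium.
- For Gaussian patterns with unequal priors and every $N\ge Cd$, the probability that the sample ODE has a useful equilibrium is exponentially small in $d$, with an explicit exponent.
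- The algorithm converges instead to a point where order $d$ observations lie exactly on the decision boundary. We give explicit bounds on their number.
- With gain $\alpha_n$, the distance to such a point is not $o(\alpha_n^{1/4})$.

Our stationary points are of the kind introduced in (Filippov [1988]), and we count them by the Kac–Rice method (Azaïs & Wschebor [2009]). A related count of metastable states appears in (Rosinberg, Tarjus & Pérez-Reche [2008]). Observations pinned to a boundary are familiar from the minimization of piecewise linear costs; see for example (Franz, Sclocchi & Urbani [2019]). LVQ is not a descent method. Its convergence will come from the fact that the decision boundary moves like a damped mechanical system.

Section 2 describes the algorithm. Section 3 counts its stationary points, and Section 4 treats convergence and its rate. Section 5 covers two variants.

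## 2 Description of the Algorithm

Let the observations be $(y_a,\ell_a)$, $a=1,\dots,N$, where $y_a\in\mathbb R^d$, $\ell_a=-1$ for pattern 1 and $\ell_a=1$ for pattern 2. Let $\Theta=(\theta_1,\theta_2)$, where $\theta_i$ has decision $i$. At step $n$ an index $a$ is drawn uniformly, independently of the past. The vector $\theta_i$ nearer to $y_a$ (the first, in a tie) is replaced by

$$\theta_i+\alpha_n(-1)^i\ell_a(y_a-\theta_i),\qquad 0<\alpha_n<1. \tag{1}$$

For $\theta_1\ne\theta_2$ we use the coordinates

$$\theta_1=v+(c-r)u,\qquad \theta_2=v+(c+r)u,\qquad |u|=1,\quad v\perp u,\quad r>0. \tag{2}$$

The Voronoi cells are $V_1=\{u\cdot x<c\}$ and $V_2=\{u\cdot x>c\}$. An observation with $u\cdot y_a=c$ is called a *support observation*.

A *sharing* at $\Theta$ is a vector $\sigma\in[-1,1]^N$ such that $\sigma_a=\operatorname{sign}(u\cdot y_a-c)$ whenever $u\cdot y_a\neq c$. It gives observation $a$ the weight $\lambda_{ai}=(1+(-1)^i\sigma_a)/2$ in cell $i$. Put

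$$N_i=\sum_a\lambda_{ai},\qquad M_i=\sum_a\lambda_{ai}\ell_a,\qquad h_i(\Theta,\sigma)=\frac{(-1)^i}{N}\sum_a\lambda_{ai}\ell_a(y_a-\theta_i). \tag{3}$$

Let $\mathcal H(\Theta)$ be the set of values of $h(\Theta,\sigma)$ over all sharings. This map has compact convex values and a closed graph. We call $\Theta$ a *rest point* if $0\in\mathcal H(\Theta)$. When $M_1M_2\ne0$, this says that each $\theta_i$ is the signed centroid $\sum_a\lambda_{ai}\ell_ay_a/M_i$.

The sample ODE is $\dot\Theta=h(\Theta;N)$, where $h(\Theta;N)$ is (3) with all ties given to cell 1. An *equilibrium* is a zero of $h(\cdot\,;N)$. An equilibrium $\Theta^\circ$ with no support observations and $M_1<0<M_2$ is exponentially stable, because near it $h_i=-|M_i|(\theta_i-\theta_i^\circ)/N$.

**Proposition 1** *Suppose the two patterns have equally many observations and $(y_1,\dots,y_N)$ has a density. Then almost surely there is an exponentially stable equilibrium.*

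**Proof:** Let $S=\sum_a\ell_ay_a$ and $u=S/|S|$. The piecewise linear function $g(c)=\sum_a\ell_a|u\cdot y_a-c|$ runs from $|S|$ to $-|S|$. If it vanished at a break point $u\cdot y_b$, then $\sum_{a\ne b}\pm S\cdot(y_a-y_b)=0$ for some choice of signs. This is a nontrivial polynomial equation, so it has probability zero.

Hence $g$ has a zero $c$, not a break point, at which its slope $M_1-M_2=-2M_2$ is negative. Let $\theta_1,\theta_2$ be the signed centroids of the two sides of the hyperplane $u\cdot x=c$. Then $\theta_2-\theta_1=S/M_2$ and $u\cdot(\theta_1+\theta_2)-2c=g(c)/M_2=0$. So this hyperplane is their bisector. ∎

Here, informally, is why balance matters. Reassigning an observation near the boundary moves both signed centroids. The resulting shift of the boundary at that observation is proportional to $\ell_a(1/M_1+1/M_2)$, which vanishes for a balanced sample. Otherwise, an observation of the commoner pattern tends to be expelled from whichever cell it is assigned to, and it may have no consistent cell.

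## 3 Existence of Equilibria

Throughout this section we assume the following.

(a) The observations are independent, and pattern $i$ has prior $\pi_i$, where $0<\pi_1<\pi_2$.

(b) Given $\ell$, the vector $y$ is Gaussian with identity covariance and mean $\ell\mu e$. Here $\mu>0$ and $e$ is a unit vector.

The letter $C$ denotes positive constants which may change from line to line. They never depend on $d$ or $N$, except in the proof of Theorem 4, where the sample is fixed.

### 3.1 Equilibria for an Infinite Number of Observations

Let $\varphi$ be the standard normal density, and put

$$f_1(x)=\pi_1\varphi(x+\mu),\qquad f_2(x)=\pi_2\varphi(x-\mu),\qquad q=f_2-f_1.$$

A superscript $u$ means that $\mu$ is replaced by $\mu\,u\cdot e$. Let $P_i=\mathbf P(y\in V_i)$ and $m_i=\mathbf E[\ell\,1_{\{y\in V_i\}}]$. Then $m_1+m_2=\pi_2-\pi_1$, and the probability of error of the classifier is $\pi_1+m_1$. Thus it beats the constant classifier exactly when $m_1<0$.

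Gaussian integration by parts gives the population field

$$h_i(\Theta)=(-1)^i(\mu P_ie-m_i\theta_i)+q^u(c)\,u.$$

When $m_1<0$ this can be written as

$$h_i(\Theta)=|m_i|(T_i-\theta_i),\qquad T_i=\frac{\mu P_i}{m_i}\,e+\frac{q^u(c)}{|m_i|}\,u. \tag{4}$$

The signed centroids $T_i$ depend only on the hyperplane $(u,c)$.

**Lemma 1** *Among the hyperplanes with $m_1<0$ there is exactly one in which $T_2$ is the mirror image of $T_1$. It has $u=e$ and $c=c^*$, where $q(c^*)>0$. Its centroids are $(c^*\mp r^*)e$ with $r^*>0$. They form a zero $\Theta^*$ of $h$, and all eigenvalues of $Dh(\Theta^*)$ have negative real part.*

**Proof:** By (4),

$$T_2-T_1=\mu\Lambda e+\Big(\frac1{m_1}+\frac1{m_2}\Big)q^u(c)\,u,\qquad \Lambda=\frac{P_2}{m_2}-\frac{P_1}{m_1}>0. \tag{5}$$

The mirror condition therefore forces $u=\pm e$. The function $q(x)$ is a positive multiple of $\varphi(x)\sinh\mu(x-c_0)$, where $c_0=-\log(\pi_2/\pi_1)/(2\mu)<0$. Since $\int q>0$, every right half-line has positive $q$-mass. This excludes $u=-e$.

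Let $u=e$ and regard the $T_i$ as scalars. We have $m_1<0$ on an interval $(-\infty,c_1)$ with $c_0<c_1<\infty$. We must find the zeros of $D(c)=T_1+T_2-2c$ on this interval.

At $c=c_0$, the numbers $T_2-c_0$ and $c_0-T_1$ are the means of densities on $t>0$ proportional to $e^{-c_0t}\varphi(t)\sinh\mu t$ and $e^{c_0t}\varphi(t)\sinh\mu t$. The ratio of the first density to the second is increasing, so $D(c_0)>0$.

For $c<c_0$ we have $T_2(c)\ge T_2(c_0)$, because negative mass has been added to the left of the centroid. Also $c-T_1(c)\le c_0-T_1(c_0)$, because $-q$ is log-concave on $(-\infty,c_0)$. Hence $D>0$ on $(-\infty,c_0]$.

As $c\uparrow c_1$, we have $m_1\uparrow0$, while $\int_{-\infty}^c(x-c_0)q\,dx$ has a positive limit. So $D\to-\infty$, and $D$ has a zero in $(c_0,c_1)$. At any such zero, $r=T_2-c>0$ and $T_i'=q(c)r/m_i$. Since $1/m_1+1/m_2<0$, this gives $D'<0$. The zero is therefore unique.

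Finally, let $k=q(c^*)/(2r^*)$. By (4), $Dh(\Theta^*)$ acts on displacements $(x_1,x_2)$ in a direction orthogonal to $e$ by

$$x_i\mapsto-|m_i|x_i+k(x_2-x_1).$$

Along $e$ it acts by $x_i\mapsto-|m_i|x_i+(-1)^ik(r^*)^2(x_1+x_2)$. Both blocks have trace $-|m_1|-m_2$. Their determinants exceed $|m_1|m_2$ by $k(\pi_2-\pi_1)$ and $k(r^*)^2(\pi_2-\pi_1)$ respectively. ∎

A star will denote a value at $\Theta^*$. Define

$$\beta=\frac{(\pi_2-\pi_1)\,(f_2-f_1)(c^*)}{2r^*|m_1^*|m_2^*},\qquad \gamma=\frac{(\pi_2-\pi_1)\,(f_2+f_1)(c^*)}{2r^*|m_1^*|m_2^*}. \tag{6}$$

Then $0<\beta<\gamma$, and (5) becomes

$$\mu\Lambda^*=2r^*(1+\beta). \tag{7}$$

The field $h$ commutes with the orthogonal maps fixing $e$. On a subspace containing $e$, it agrees with the field of the model of that dimension. Any two configurations lie in such a subspace of dimension at most five. Consequently, Lipschitz constants, Taylor remainders and times of attraction for $h$ can be taken independent of $d$. We use this fact without further comment.

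### 3.2 Equilibria for a Finite Number of Observations

Fix $\eta\in(0,|m_1^*|)$, as small as desired. Call $\Theta$ *useful* if its probability of error is at most $\pi_1-\eta$. Some restriction of this kind is needed, since there are trivial equilibria with an empty cell.

Let $Z_j$ be the number of useful rest points with exactly $j$ support observations. Almost surely any $d+1$ observations are affinely independent, so only $j\le d$ can occur. On $[0,1]$ put

$$\Sigma(x)=-x\log x-(1-x)\log(1-x)+x\log\gamma-\log(1+\beta).$$

This function is strictly concave. It is negative at $0$, and its maximum is $\log\frac{1+\gamma}{1+\beta}>0$. Hence $\{\Sigma\ge0\}$ is an interval $[x_-,x_+]$ with $x_->0$.

**Theorem 1** *For every $\epsilon>0$ there is a $C$ such that, for all $d\ge3$ and $N\ge Cd$, there is an event $\mathcal E$ of probability at least $1-e^{-N/C}$ with the following properties. On $\mathcal E$ the set of useful rest points is finite and nonempty, and $|\sigma_a|<1$ for each of their support observations. Moreover,*

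$$\mathbf E[Z_j1_{\mathcal E}]\le Ce^{\epsilon d}\binom dj\frac{\gamma^j}{(1+\beta)^d},\qquad 0\le j\le d. \tag{8}$$

**Theorem 2** *For every $\epsilon>0$ there is a $C$ such that, for all $d\ge3$ and $N\ge Cd$,*

$$\mathbf P\{\text{the sample ODE has a useful equilibrium}\}\le Ce^{\epsilon d}(1+\beta)^{-d}. \tag{9}$$

*With probability at least $1-Ce^{-d/C}$, every useful rest point has between $(x_--\epsilon)d$ and $(x_++\epsilon)d$ support observations.*

For example, $\mu=1$ and $\pi_2=0.8$ give $c^*\approx-0.37$, $\beta\approx0.21$, $\gamma\approx0.66$ and $[x_-,x_+]\approx[0.05,0.79]$. Notice that (9) holds however large $N$ is.

We first locate the rest points. Let $\Delta_N$ be the supremum, over all hyperplanes, sharings and $i=1,2$, of

$$\Big|\frac1N\sum_a\lambda_{ai}\,(1,\ell_a,\ell_ay_a)-\mathbf E\big[(1,\ell,\ell y)1_{\{y\in V_i\}}\big]\Big|.$$

Every element of $\mathcal H(\Theta)$ is within $C(1+|\Theta|)\Delta_N$ of $h(\Theta)$.

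**Lemma 2** *For every $\delta>0$ there is a $C$ such that, for $N\ge Cd$, the following hold with probability at least $1-e^{-N/C}$: $\Delta_N\le\delta$, a useful rest point exists, and all useful rest points are within $\delta$ of $\Theta^*$.*

**Proof:** Consider the events which prescribe $\ell$ and place $y$ in an intersection of two open or closed half-spaces. Let $\Delta'$ be the largest difference between their empirical and true probabilities. The Vapnik–Chervonenkis inequality (Devroye, Györfi & Lugosi [1996, Theorem 12.5]) gives

$$\mathbf P(\Delta'>x)\le16\Big(\frac{\exp(1)N}{d+1}\Big)^{2(d+1)}\exp(-Nx^2/32).$$

Each $\lambda_{ai}$ lies between the indicators of the open and the closed cell. For a unit vector $w$, clipping $w\cdot y$ to $[-R,R]$ changes it by at most $(w\cdot y)^2/R$, and the clipped value is $-R+\int_{-R}^R1_{\{w\cdot y>x\}}dx$. Therefore

$$\Delta_N\le C(1+R)\Delta'+\big(\|Y\|^2/N+1+\mu^2\big)/R,$$

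where $\|Y\|$ is the operator norm of the data matrix. For $N\ge d$ it exceeds $(\mu+3)\sqrt N$ with probability at most $e^{-N/2}$ (Davidson & Szarek [2001, Theorem II.13]). Choosing $R$ large, then $x$ small, then $N/d$ large makes $\Delta_N$ as small as we please, with the stated probability.

At a useful rest point, $|\theta_i-T_i|\le C\Delta_N$ once $\Delta_N\le\eta/2$. So $T_2$ is within $C\Delta_N$ of the mirror image of $T_1$. This distance is a continuous function of $(u\cdot e,c)$ on the compact set $\{m_1\le-\eta\}$, and it does not depend on $d$. By Lemma 1 it vanishes only at $(1,c^*)$. Hence the rest point is within $\delta$ of $\Theta^*$ when $\Delta_N$ is small enough.

Finally, take a small closed ball about $\Theta^*$ consisting of useful configurations. When $\Delta_N$ is small, the map $\Theta\mapsto\Theta-Dh(\Theta^*)^{-1}\mathcal H(\Theta)$ sends this ball into itself. Kakutani's theorem gives a fixed point, which is a rest point. ∎

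**Proof of Theorem 1:**

Let $U$ be the set where $|u-e|$, $|c-c^*|$, $|r-r^*|$ and $|v|$ are all less than a small number $\delta$. Let $\mathcal E$ be the event that $\Delta_N\le\delta$, that a useful rest point exists, and that all of them lie in $U$. Lemma 2 bounds its probability. We may assume $d\le\delta N$. Below, $o(1)$ denotes quantities which tend to zero with $\delta$, uniformly in $d$ and $N$.

A *type* consists of a set $I$ of $j\le d$ support indices, the labels of all observations, and a cell for each index outside $I$. Together with $t=(\lambda_{a2})_{a\in I}\in[0,1]^j$, it determines all the weights. Call it *admissible* if, for every $t$, the numbers $M_i/N$ and $N_i/N$ are within $C\delta$ of $m_i^*$ and $P_i^*$. On $\mathcal E$ every useful rest point has an admissible type. We bound the expected number of pairs $(\Theta,t)\in U\times[0,1]^j$ of admissible type which solve

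$$F_i:=\sum_a\lambda_{ai}\ell_a(y_a-\theta_i)=0\quad(i=1,2),\qquad \phi_a:=\tfrac12|y_a-\theta_1|^2-\tfrac12|y_a-\theta_2|^2=0\quad(a\in I). \tag{10}$$

*Step 1: change of variables.* Fix an admissible type, and pick an index $b_i\notin I$ in each cell. Freeze all the data except $y_{b_1}$, $y_{b_2}$ and the coordinates $e\cdot y_a$, $a\in I$. Equations (10) determine these $2d+j$ numbers as smooth functions of $(\Theta,t)$. We find the Jacobian of this map by implicit differentiation.

The derivative of $(F,\phi)$ in the free data is block triangular, with determinant $\pm(2r\,u\cdot e)^j$. For the derivative in $(\Theta,t)$, put $w_a=(\theta_1-y_a,\;y_a-\theta_2)$. Then

$$\partial_\Theta F=-\operatorname{diag}(M_1I_d,M_2I_d),\qquad \partial_{t_a}F=\ell_aw_a,\qquad \nabla_\Theta\phi_a=w_a,\qquad \partial_t\phi_a=0.$$

For two points on the boundary, reflection gives

$$(y_a-\theta_1)\cdot(y_b-\theta_1)=(y_a-\theta_2)\cdot(y_b-\theta_2). \tag{11}$$

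By the Schur complement formula, the second determinant therefore has modulus $|M_1M_2|^d\,|1/M_1+1/M_2|^j\,G$. Here $G$ is the Gram determinant of the vectors $y_a-\theta_1$, $a\in I$.

Apply the area formula and integrate over the frozen data. Each factor $1/(u\cdot e)$ converts Lebesgue measure on the frozen part of a support observation into surface measure on the boundary. The expected number of solutions of the given type is thus

$$\int_{[0,1]^j}\int_U|M_1M_2|^d\Big(\frac{|1/M_1+1/M_2|}{2r}\Big)^j\,\mathcal J\;d\Theta\,dt. \tag{12}$$

Here $\mathcal J$ is the integral of $G$ times the joint density of the labeled sample. In it the support observations range over the boundary, $y_{b_1}$ and $y_{b_2}$ are given by $F=0$, and all observations outside $I$ must lie in their prescribed cells. In the coordinates (2),

$$d\Theta=2(2r)^{d-1}\,dv\,dc\,dr\,du.$$

Write $x^\perp$ for the part of $x$ orthogonal to $u$. The Gaussian densities and the equations $F=0$ split into parts along $u$ and orthogonal to $u$. The cell constraints involve only the first parts, and $G$ involves only $r$ and the second parts. Hence $\mathcal J=\mathcal J^\parallel\mathcal J^\perp$. We put the priors in $\mathcal J^\parallel$, which does not depend on $v$.

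*Step 2: the orthogonal factor.* Let the vectors $\ell_ay_a^\perp$ be independent Gaussians in $u^\perp$, with mean $\mu e^\perp$ and identity covariance. Let $g$ be the joint density of $Y_i=\sum_a\lambda_{ai}\ell_ay_a^\perp/M_i$, $i=1,2$. Then

$$|M_1M_2|^{d-1}\mathcal J^\perp=g(v,v)\;\mathbf E[G\mid Y_1=Y_2=v]. \tag{13}$$

Under this conditioning, different coordinate directions remain independent and covariances do not increase. The mean of $\ell_ay_a^\perp$ becomes $\mu e^\perp+\lambda_{a1}k_1+\lambda_{a2}k_2$, where

$$\sum_{i'}\Big(\sum_a\lambda_{ai}\lambda_{ai'}\Big)k_{i'}=M_iv-N_i\mu e^\perp .$$

By admissibility the matrix on the left is at least $N/C$ times the identity. So $k_1$ and $k_2$ are bounded, and they lie in the span of $v$ and $e^\perp$.

Take an orthonormal basis which begins with $u$ and has $v$ and $e^\perp$ in the span of its first three vectors. In this basis, the $j\times d$ matrix with rows $y_a-\theta_1$ has independent columns. The first three have second moment matrix at most $Cd\,I_j$, and the others have second moment matrix at most $I_j$.

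A squared determinant is a nonnegative quadratic form in each column, and its mean is $j!$ for standard Gaussian columns. So each squared $j\times j$ minor has mean at most $Cd^3j!$. The Cauchy–Binet formula gives

$$\mathbf E[G\mid Y_1=Y_2=v]\le Cd^3\binom dj\,j!. \tag{14}$$

Next, $\int_{u^\perp}g(v,v)\,dv$ is the density of $Y_2-Y_1$ at zero. This vector is Gaussian with mean $\mu\hat\Lambda e^\perp$ and covariance $\tau^2I_{d-1}$, where

$$\hat\Lambda=\frac{N_2}{M_2}-\frac{N_1}{M_1}=\Lambda^*+o(1),\qquad N\tau^2=N\sum_a\Big(\frac{\lambda_{a2}}{M_2}-\frac{\lambda_{a1}}{M_1}\Big)^2=\sum_i\frac{P_i^*}{(m_i^*)^2}+o(1).$$

Choose bounds $\hat\Lambda\ge\Lambda_-$ and $\tau_-\le\tau\le\tau_+$, valid for all admissible types and all $t$, with $\Lambda_-=\Lambda^*+o(1)$ and $\tau_+/\tau_-=1+o(1)$. Then

$$\int g(v,v)\,dv\le g_+(u):=(2\pi\tau_-^2)^{-(d-1)/2}\exp\Big(-\frac{\mu^2\Lambda_-^2|e^\perp|^2}{2\tau_+^2}\Big). \tag{15}$$

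Parametrize the cap $|u-e|<\delta$ by $u'=u-(u\cdot e)e$. We have $|u'|=|e^\perp|$ and $du\le2\,du'$. A Gaussian integral and (7) give

$$(2r^*+2\delta)^{d-1}\int g_+(u)\,du\le2\Big(\frac{(2r^*+2\delta)\tau_+}{\mu\Lambda_-\tau_-}\Big)^{d-1}=2\Big(\frac{1+o(1)}{1+\beta}\Big)^{d-1}. \tag{16}$$

*Step 3: the parallel factor.* The quantity $\mathcal J^\parallel$ is the product of three terms:

i) a factor $f_i^u(c)$ for each support observation of pattern $i$;

ii) the probability that the other observations have the prescribed labels and cells;

iii) the density of $(u\cdot F_1,u\cdot F_2)$ at zero, given those labels and cells.

In iii) the two components are independent. Each is a constant plus a signed sum of between $N/C$ and $N$ independent truncated normal variables, with variances in $[1/C,1]$. Each therefore has a log-concave density.

A log-concave density on the line with mean $a_0$ and variance $s^2$ is at most $Cs^{-1}\exp(-|x-a_0|/(Cs))$; see (Lovász & Vempala [2007, Section 5]). Thus iii) is at most $CN^{-1}\exp(-|X|/(C\sqrt N))$, where $X\in\mathbb R^2$ is the conditional mean of $(u\cdot F_1,u\cdot F_2)$.

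Now sum this bound against ii) over all labels and cells outside $I$, admissible or not. Under ii), $X$ is a constant plus a sum of $N-j$ bounded independent terms. Its mean is $N\Phi(c,r)$, where

$$\Phi_i(c,r)=\frac{N-j}N\,\mathbf E\big[\ell\,u\cdot(y-\theta_i)1_{\{y\in V_i\}}\big]-(-1)^i\frac rN\sum_{a\in I}\lambda_{ai}\ell_a.$$

By Hoeffding's inequality, the sum is at most $CN^{-1}\exp(-\sqrt N\,|\Phi|/C)$.

Fix $u$, $t$ and the labels in $I$. If $u=e$ and $j=0$, then $(-1)^i\Phi_i$ is the field of the scalar model. Its derivative at $(c^*,r^*)$ is invertible by Lemma 1. In general, $D\Phi$ is within $o(1)$ of that fixed matrix on the square $|c-c^*|,|r-r^*|<\delta$. So $\Phi$ is injective there, with Jacobian at least $1/C$. Consequently

$$N^2\iint CN^{-1}\exp(-\sqrt N\,|\Phi|/C)\,dc\,dr\le C. \tag{17}$$

The factor $N^2$ covers the power of $|M_1M_2|$ left over from (12) and (13).

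*Step 4: summation.* There are at most $N^j/j!$ choices of $I$. By (6), these choices, the factors i) summed over the labels in $I$, and the $j$th power in (12) together contribute at most $(\gamma+o(1))^j/j!$.

Integrate first over $v$, using (13)–(15), which leaves a bound independent of the type. Then use (17), and finally (16). The expected number of solutions is at most

$$Cd^3\binom dj(\gamma+o(1))^j\Big(\frac{1+o(1)}{1+\beta}\Big)^{d-1}.$$

For small $\delta$ this gives (8), and it shows that the number of solutions is almost surely finite. The boundary of $[0,1]^j$ contributes zero to (12), so almost surely no solution has $|\sigma_a|=1$ for some $a\in I$. Removing these null sets from $\mathcal E$ completes the proof. ∎

**Proof of Theorem 2:**

An equilibrium is a rest point with $\sigma_a=-1$ at every support observation. On $\mathcal E$ a useful equilibrium therefore has no support observations, and it is counted by $Z_0$. Markov's inequality gives (9), after $N/d$ is increased so that $\mathbf P(\mathcal E^c)\le(1+\beta)^{-d}$.

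Outside $[x_--\epsilon,x_++\epsilon]$ we have $\Sigma\le-2\epsilon'$ for some $\epsilon'>0$. Apply Theorem 1 with $\epsilon'$. The entropy bound on $\binom dj$ gives $\mathbf E[Z_j1_{\mathcal E}]\le Ce^{-\epsilon'd}$ for each such value of $j/d$. Summing over $j$ proves the second assertion. ∎

## 4 Convergence to Rest Points

By Theorem 2, a convergence theorem which assumes a sample equilibrium says almost nothing about useful classifiers in this model. We now give one which does not make that assumption, followed by a lower bound on the rate.

Fix a compact subset of the domain of attraction of $\Theta^*$ for the population ODE in dimension three. In dimension $d\ge3$, let $K$ be the union of its images under all linear isometries taking $e$ to $e$. Every compact subset of the domain of attraction in dimension $d$ lies in a set of this form.

**Theorem 3** *Assume (a) and (b), and let $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. There is a $C$ such that, for $N\ge Cd$, the sample has the following property with probability at least $1-e^{-N/C}$. Almost surely on the event that $\Theta_n\in K$ infinitely often, $\Theta_n$ converges to a useful rest point. For an initial condition in $K$, the probability of such convergence tends to one as $\sum\alpha_n^2\to0$.*

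**Theorem 4** *Fix any sample. Let $\Theta^\circ$ be a rest point, with sharing $\sigma$, whose support observations are affinely independent and include one with $|\sigma_a|<1$. Suppose $n^p\alpha_n$ has a finite positive limit for some $p\in(0,1]$. Then for Lebesgue-almost every initial condition,*

$$\limsup_{n\to\infty}\;\alpha_n^{-1/4}\,|\Theta_n-\Theta^\circ|>0\qquad a.s. \tag{18}$$

**Proof of Theorem 3:**

*Step 1: a Lyapunov function.* We work on the events of Theorem 1 and Lemma 2, with $\Delta_N$ small. Then $Q=\frac1N\sum_a\ell_a$ is close to $\pi_2-\pi_1>0$. In this step only, move the origin so that $\sum_a\ell_ay_a=0$, and take the coordinates (2) from the new origin. Put

$$A=\frac1N\sum_a\ell_a\sigma_a,\qquad B=\frac1N\sum_a\ell_a\sigma_ay_a,\qquad \bar\theta=v+cu.$$

With the speed doubled, a solution of $\dot\Theta\in\mathcal H(\Theta)$ satisfies, at almost every time and for some sharing,

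$$\dot{\bar\theta}=B-A\bar\theta-Qru,\qquad \frac d{dt}(ru)=-Aru-Q\bar\theta. \tag{19}$$

Define

$$\Gamma=\frac1N\sum_a\ell_a|u\cdot y_a-c|=B\cdot u-Ac,\qquad s=\Gamma-Qr .$$

These are locally Lipschitz functions of $\Theta$ which do not depend on the sharing. From (19) we get $u\cdot\dot{\bar\theta}=s$ and

$$\dot r=-Ar-Qc,\qquad \dot u=-\frac Qr\,v,\qquad \dot c=s-\frac Qr|v|^2,\qquad v\cdot\dot v=v\cdot\dot{\bar\theta}+\frac{Qc}r|v|^2. \tag{20}$$

Thus the velocity of the boundary is continuous, although the velocities of the Voronoi vectors are not.

The derivative of $u\cdot y_a-c$ vanishes at almost every time at which the function itself does. Hence, almost everywhere,

$$\dot\Gamma=B\cdot\dot u-A\dot c=-As-\frac Qr\,v\cdot\dot{\bar\theta}. \tag{21}$$

Now let

$$W=\tfrac12\big(s^2+Q^2|v|^2\big)+\tfrac12\big(\Gamma^2-Q^2c^2\big).$$

Then $\dot W=(2s+Qr)\dot\Gamma-Qs\dot r+Q^2v\cdot\dot v-Q^2c\dot c$. Substituting (20) and (21) gives

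$$\dot W=-2A\big(s^2+Q^2|v|^2\big)-\frac{2Q}r\big(s\,v\cdot\dot{\bar\theta}+Q\dot r|v|^2\big). \tag{22}$$

Let $\mathcal B_\delta$ be the closed ball of radius $\delta$ about $\Theta^*$. On it, $|\dot{\bar\theta}|$, $|\dot r|$ and $|A-(m_2^*-m_1^*)|$ are at most $C(\delta+\Delta_N)$. For small $\delta$ and $\Delta_N$, this ball consists of useful configurations and (22) yields

$$\dot W\le-\big(s^2+|v|^2\big)/C.$$

If $W$ is constant along a solution in $\mathcal B_\delta$, then $s=0$ and $v=0$. By (20), $u$ and $c$ are constant, and so is $r=\Gamma/Q$. The solution is then a rest point.

*Step 2: trapping.* We follow (Kushner & Clark [1978]). Choose $\delta_1<\delta/2$ so that population trajectories from $\mathcal B_{2\delta_1}$ stay in $\mathcal B_{\delta/2}$ and converge to $\Theta^*$. Enlarge $K$ to contain $\mathcal B_{2\delta_1}$. Choose $t_0$ so that all trajectories from $K$ lie in $\mathcal B_{\delta_1}$ from time $t_0$ onward.

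On a bounded neighborhood $K'$ of these trajectories, $h$ is Lipschitz and $|h(\cdot\,;N)-h|\le C\Delta_N$. Write (1) as

$$\Theta_{n+1}=\Theta_n+\alpha_n\big(h(\Theta_n;N)+\xi_n\big).$$

The martingale $\sum\alpha_n\xi_n1_{\{\Theta_n\in K'\}}$ is bounded in $L^2$, so it converges.

Let $\Delta_N$ be small. By Gronwall's inequality, after any sufficiently late visit to $K$ the iterates stay in $K'$, within $\delta_1$ of the population trajectory, until the accumulated gain reaches $t_0+1$. They are then in $\mathcal B_{2\delta_1}$. Repeating the argument shows that they never again leave $\mathcal B_\delta$. By Doob's inequality, the same argument applies from the first step, with probability tending to one as $\sum\alpha_n^2\to0$.

*Step 3: convergence.* We use the following case of (Davis et al. [2020, Theorem 3.2]), which builds on (Benaïm, Hofbauer & Sorin [2005]). Let $\mathcal H$ be a bounded map on a compact set, with nonempty convex values, a closed graph and finitely many zeros. Suppose a continuous function is nonincreasing along every solution of $\dot x\in\mathcal H(x)$ in that set, and is nonconstant along every solution which does not start at a zero. Let $x_{n+1}=x_n+\alpha_n(g_n+\xi_n)$ remain in the set, with $g_n\in\mathcal H(x_n)$, gains as above, and $\sum\alpha_n\xi_n$ convergent. Then every limit point of $x_n$ is a zero of $\mathcal H$.

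Steps 1 and 2 and Theorem 1 verify these hypotheses on $\mathcal B_\delta$. The steps of the algorithm tend to zero and there are finitely many possible limit points, so $\Theta_n$ converges. ∎

**Proof of Theorem 4:**

Let $I$ be the set of support indices, and let $\phi=\phi_a$ be as in (10). Presenting observation $b$, which lies in cell $i$, changes $\phi$ by

$$\alpha_n\ell_b(y_a-\theta_i)\cdot(y_b-\theta_i)+O(\alpha_n^2).$$

Near $\Theta^\circ$ an observation outside $I$ keeps its cell. For $b\in I$, the inner product at $\Theta^\circ$ is the same in both cells, by (11). So there are constants $\kappa_b$ such that the change in $\phi$ is

$$\alpha_n\big(\kappa_b+O(|\Theta_n-\Theta^\circ|+\alpha_n)\big). \tag{23}$$

We have $\sum_b\kappa_b=N\,\nabla\phi\cdot h(\Theta^\circ,\sigma)=0$, while $\kappa_a=\ell_a|y_a-\theta_1^\circ|^2\ne0$. Hence there are indices $b^+$ and $b^-$ with $\kappa_{b^+}>\kappa_{b^-}$.

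*Step 1: each update is injective.* Let $\Psi_b$ be the map (1) for observation $b$ and gain $\alpha=\alpha_n$. Divide the distance from $y_b$ to the vector of its own pattern by its distance to the other vector. If the first vector wins, this ratio is at most $1-\alpha$ after the step. If the other wins, it is at least $1/(1+\alpha)>1-\alpha$. The two affine branches of $\Psi_b$ therefore have disjoint images, apart from a null set.

So $\Psi_b$ is injective, with Jacobian $J_b=(1\pm\alpha)^d$. Define an isometry $U_b$ of $L^2(\mathbb R^{2d})$ by

$$U_b\rho=(\rho J_b^{-1/2})\circ\Psi_b^{-1}$$

on the image of $\Psi_b$, and by zero elsewhere. One step of the algorithm takes a density $\rho\geq0$ to a density

$$\rho'\le(1-\alpha)^{-d/2}\,\frac1N\sum_bU_b\rho. \tag{24}$$

*Step 2: the iterates leave a thin strip.* This step is a discrete form of the fact that an incompressible drift cannot lower a principal Dirichlet eigenvalue; see (Berestycki, Hamel & Nadirashvili [2005]). Let $\mathcal B$ be a small ball about $\Theta^\circ$, and put

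$$S_n=\{\Theta\in\mathcal B:\ |\phi(\Theta)|\le\epsilon\sqrt{\alpha_n}\},\qquad R=1_{S_n}U_{b^-}^*U_{b^+}1_{S_n}.$$

The contraction $R$ carries the value at $\Theta$ to the point $\Theta'$ with $\Psi_{b^-}\Theta'=\Psi_{b^+}\Theta$, provided both lie in $S_n$. By (23), $\phi(\Theta')\ge\phi(\Theta)+\alpha_n/C$ for large $n$. Hence $R^L=0$ for some integer $L\le C\epsilon/\sqrt{\alpha_n}$.

For $\rho$ supported in $S_n$, it follows that

$$\|\rho\|^2=\|\rho-R^L\rho\|^2\le L^2\|\rho-R\rho\|^2\le2L^2\big(\|\rho\|^2-\langle U_{b^+}\rho,U_{b^-}\rho\rangle\big).$$

This is a weak form of an inequality in (Haagerup & de la Harpe [1992]). Expanding the square of (24) now gives

$$\|\rho'\|^2\le(1-\alpha_n)^{-d}\Big(1-\frac1{N^2L^2}\Big)\|\rho\|^2\le\exp(-\alpha_n)\,\|\rho\|^2 \tag{25}$$

for a sufficiently small fixed $\epsilon$ and all large $n$.

Give the initial condition a bounded, everywhere positive density. By (24), every $\Theta_n$ has a density in $L^2$. Discard the paths which leave $S_n$ at some time $n\ge n_0$, where $n_0$ is large. By (25) and $\sum\alpha_n=\infty$, the density of the remaining paths tends to zero in $L^2$. It is supported in $\mathcal B$, so its mass tends to zero as well.

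By Fubini's theorem, the following therefore holds almost surely, for almost every initial condition. If $\Theta_n\to\Theta^\circ$, then

$$|\phi(\Theta_n)|>\epsilon\sqrt{\alpha_n}\quad\text{for infinitely many }n. \tag{26}$$

*Step 3: leaving the strip forces a large excursion.* Consider the window of $\lceil\alpha_n^{-3/4}\rceil$ steps following time $n$. Its length is $o(n)$, so its total gain is $(1+o(1))\alpha_n^{1/4}$.

Count only the steps taken from $\mathcal B$. By Azuma's inequality, the probability that the martingale part of the change in $\Theta$ or in $\phi$ exceeds $\alpha_n^{9/16}$ within the window is at most $C\exp(-\alpha_n^{-1/8}/C)$. By the Borel–Cantelli lemma, this happens for only finitely many $n$.

Suppose that $|\Theta_n-\Theta^\circ|=o(\alpha_n^{1/4})$, and take a large $n$ as in (26). By (23) and $\sum_b\kappa_b=0$, the drift of $\phi$ within the window is $o(\sqrt{\alpha_n})$. So is its martingale part. Hence $y_a$ stays in one cell throughout the window.

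Let $s_b(\Theta)=(-1)^i$ when observation $b$ is assigned to cell $i$. Subtracting $h_1(\Theta^\circ,\sigma)=0$ gives

$$h_1(\Theta;N)=\frac1{2N}\sum_{b\in I}\big(s_b(\Theta)-\sigma_b\big)\ell_b(y_b-\theta_1^\circ)+O(|\Theta-\Theta^\circ|).$$

The vectors $y_b-\theta_1^\circ$, $b\in I$, are linearly independent, since the $y_b$ are affinely independent points of a hyperplane which misses $\theta_1^\circ$. So there is a fixed vector $w$ such that

$$w\cdot h_1(\Theta;N)=s_a(\Theta)-\sigma_a+O(|\Theta-\Theta^\circ|).$$

Since $s_a$ is constant in the window, $w\cdot\theta_1$ changes across it by at least $(1-|\sigma_a|-o(1))\alpha_n^{1/4}$ in absolute value. This contradicts the supposition. ∎

### 4.1 Remarks on Convergence

The four theorems fit together as follows. Assume (a) and (b), let $N\ge Cd$, and let $\alpha_n$ be asymptotic to a multiple of $n^{-p}$ with $1/2<p\le1$. Exclude a set of samples of probability at most $Ce^{-d/C}$, and a null set of initial conditions.

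Then almost every run which returns infinitely often to $K$ converges. Its limit is not an equilibrium of the sample ODE, it has order $d$ support observations, and (18) holds there. For gains of order $1/n$, the distance to the limit is not $o(n^{-1/4})$.

By comparison, near the equilibrium of Proposition 1 the algorithm is a stable linear stochastic approximation. For $p<1$ its fluctuations have the usual order $\sqrt{\alpha_n}$, up to a logarithmic factor.

## 5 The Majority Vote and Batch Algorithms

The modified algorithm of (Baras & LaVigna [1990]) resets the decision of each Voronoi vector to the majority vote in its cell. If $\Delta_N<\eta$, then $M_1<0<M_2$ at every useful configuration, so the vote changes nothing there. Hence (9) also holds for the ODE of the modified algorithm.

The batch form of LVQ (Kohonen [2001]) replaces each Voronoi vector by the signed centroid of its cell. Its fixed points are equilibria of the sample ODE. Outside the event in (9), it cannot terminate at a useful classifier from any initial condition.

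## 6 Discussion

We asked whether the equilibrium assumed in the finite-sample theory of LVQ exists. With two Voronoi vectors, it does for a balanced sample. For Gaussian patterns with any fixed imbalance, a useful equilibrium exists only with probability exponentially small in the dimension. The algorithm then stops with order $d$ observations on its decision boundary, and it approaches that position more slowly than the smooth theory suggests.

Several matters are not settled here. Theorem 2 confines the fraction of support observations to an interval but does not show that it has a limit. Theorem 4 is a lower bound, and we have not proved a matching upper bound. Finally, the Lyapunov function and the injectivity of the update both use the fact that there are two Voronoi vectors, so larger codebooks will need a different argument.

## 7 References

J.-M. Azaïs & M. Wschebor [2009], *Level Sets and Extrema of Random Processes and Fields*, Wiley, Hoboken, NJ.

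J. S. Baras & A. LaVigna [1990], "Convergence of a Neural Network Classifier," Technical Report TR 90-12, Systems Research Center, University of Maryland.

M. Benaïm, J. Hofbauer & S. Sorin [2005], "Stochastic Approximations and Differential Inclusions," *SIAM Journal on Control and Optimization* 44, 328–348.

H. Berestycki, F. Hamel & N. Nadirashvili [2005], "Elliptic Eigenvalue Problems with Large Drift and Applications to Nonlinear Propagation Phenomena," *Communications in Mathematical Physics* 253, 451–480.

M. Biehl, A. Ghosh & B. Hammer [2007], "Dynamics and Generalization Ability of LVQ Algorithms," *Journal of Machine Learning Research* 8, 323–360.

K. Crammer, R. Gilad-Bachrach, A. Navot & N. Tishby [2002], "Margin Analysis of the LVQ Algorithm," *Advances in Neural Information Processing Systems* 15.

K. R. Davidson & S. J. Szarek [2001], "Local Operator Theory, Random Matrices and Banach Spaces," *Handbook of the Geometry of Banach Spaces* I, North-Holland, Amsterdam, 317–366.

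D. Davis, D. Drusvyatskiy, S. Kakade & J. D. Lee [2020], "Stochastic Subgradient Method Converges on Tame Functions," *Foundations of Computational Mathematics* 20, 119–154.

L. Devroye, L. Györfi & G. Lugosi [1996], *A Probabilistic Theory of Pattern Recognition*, Springer, New York, NY.

A. F. Filippov [1988], *Differential Equations with Discontinuous Righthand Sides*, Kluwer, Dordrecht.

S. Franz, A. Sclocchi & P. Urbani [2019], "Critical Jammed Phase of the Linear Perceptron," *Physical Review Letters* 123, 115702.

S. Graf & H. Luschgy [2000], *Foundations of Quantization for Probability Distributions*, Springer, Berlin.

U. Haagerup & P. de la Harpe [1992], "The Numerical Radius of a Nilpotent Operator on a Hilbert Space," *Proceedings of the American Mathematical Society* 115, 371–379.

T. Kohonen [2001], *Self-Organizing Maps*, third edition, Springer, Berlin.

H. J. Kushner & D. S. Clark [1978], *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, New York, NY.

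R. R. Lederman, D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov & T. Bendory [2026], "The Catastrophic Failure of the k-Means Algorithm in High Dimensions, and How Hartigan's Algorithm Avoids It," arXiv:2602.09936.

L. Lovász & S. Vempala [2007], "The Geometry of Logconcave Functions and Sampling Algorithms," *Random Structures and Algorithms* 30, 307–358.

C. N. Mavridis & J. S. Baras [2020], "Convergence of Stochastic Vector Quantization and Learning Vector Quantization with Bregman Divergences," *IFAC-PapersOnLine* 53(2).

M. L. Rosinberg, G. Tarjus & F. J. Pérez-Reche [2008], "Stable, Metastable and Unstable States in the Mean-Field RFIM at T=0," arXiv:0807.3019.

M. Verleysen, J.-D. Legat & P. Thissen [1993], "Optimal Decision Surfaces in LVQ1 Classification of Patterns," *European Symposium on Artificial Neural Networks*, 209–214.
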